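\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\DeclareMathOperator{\expit}{expit}

\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{lems}{Lemma}[section]

\title{\Large\bf An Elementary Proof of Posterior Consistency\\
for Phylogenetic Latent Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phylogenetic latent space models describe replicated networks on a fixed set of nodes through latent features that evolve along a common tree. Pavone, Durante and Ryder proved that the posterior of this binary tree and of the evolution rate is consistent outside a prior-null set, when the networks are independent draws from the model with features and intercept integrated out. Their proof combines a case analysis for identifiability with Doob's theorem. We give a short proof in which the only limit theorem is the strong law of large numbers. An explicit formula recovers the tree and the rate continuously from the marginal edge probabilities, and one elementary inequality bounds the likelihood. The conclusion is also stronger: consistency holds for every positive rate and every binary ultrametric tree with positive branch lengths, and the posterior mass outside any fixed neighborhood decays exponentially. A separate argument gives the same conclusion when the networks share an unknown intercept, provided there are at least three nodes.
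\end{abstract}

\noindent{\it Keywords:} Identifiability; Latent space model; Phylogenetic tree; Posterior consistency

\section{Introduction}\label{sec_intro}

Latent space models \citep{hoff2002latent} explain the edges of a network by the proximity of unobserved node features. In the phylogenetic latent space model (\textsc{phylnet}) of \citet{pavone2025}, these features are the values at the leaves of a Brownian motion that branches along an unknown tree $\Upsilon$ with rate $\sigma^2$. The tree then describes a hierarchy among the nodes, to be learned from $M$ networks. The main guarantee for this procedure is Theorem~7 of \citet{pavone2025}. It states that, for every tree topology and for almost every rate and vector of branch lengths under the prior, the posterior of $(\sigma^2,\Upsilon)$ concentrates at the truth as $M\to\infty$.

The original proof, which is the only one we know, has two stages. The first establishes identifiability (their Theorem~5). It uses the law of the latent distances, a combinatorial lemma that finds two leaves separated at the root of both of two given trees, and a comparison of edge probabilities in two cases. The second stage applies the theorem of \citet{doob1949} and then splits its exceptional set among the topologies. This stage is brief because the work is done by Doob's theorem, whose proof rests on martingale convergence and on the Lusin--Souslin--Kuratowski theorem on measurable inverses \citep[see][]{miller2018}. It also leaves open whether consistency holds at any given parameter value.

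Our aim is to replace both stages by direct calculations. We keep the observation of \citet{pavone2025} that the probability of an edge decreases strictly with the variance of the difference between the features of its endpoints. Rather than using it to compare two parameter values, we solve for the parameter. The rate is half the largest of these variances, and dividing by it gives the tree. This removes the combinatorial lemma and the case analysis. It also shows that the parameter is a \emph{continuous} function of the law of a network, which injectivity alone does not ensure on a non-compact parameter space. Since there are finitely many networks on $V$ nodes, this continuity turns consistency into a few lines of algebra on Bayes' formula.

The tools are classical. Inverting a monotone pairwise statistic is the basis of distance methods in phylogenetics \citep{felsenstein2004}. For finitely many outcomes, posterior consistency throughout the support of the prior goes back to \citet{freedman1963}, with entropy bounds in \citet{diaconis1990}. Bounding the numerator and the denominator of the posterior separately is the method of \citet{schwartz1965}. The closest use of these ideas for trees is by \citet{steel2013}, who gives an elementary proof that the most probable topology is consistent for sequence data, under a separation condition between topologies. Our contribution is to obtain such a separation for all the parameters of \textsc{phylnet} from one formula, and thus a complete proof that invokes none of these theorems.

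Sections~\ref{sec_trees}--\ref{sec_model} recall the model. Sections~\ref{sec_ident}--\ref{sec_cons} state the formula and the consistency theorem, which contain Theorems~5 and~7 of \citet{pavone2025}. As in their proofs, the intercept is there integrated out of each network. Section~\ref{sec_ext} adds the case of a single unknown intercept shared by all the networks, which requires $V\ge3$ and is not needed for the preceding results. Section~\ref{sec_concl} concludes, and the proofs are in the Supplementary Material.

\section{Phylogenetic Latent Space Models}\label{sec_main}

\subsection{A brief reminder on phylogenetic trees}\label{sec_trees}

Fix $V\ge2$. A tree $\Upsilon=(\mathcal T,\bm\lambda)$ consists of a rooted binary topology $\mathcal T$ with leaves $1,\dots,V$ and of $2V-2$ positive branch lengths $\bm\lambda$, such that every leaf has depth $1$. We write $\Upsilon_n\to\Upsilon_0$ when $\mathcal T_n=\mathcal T_0$ eventually and $\bm\lambda_n\to\bm\lambda_0$. Let $t_{vu}$ be the depth of the most recent common ancestor of $v$ and $u$, and let $\bSigma_\Upsilon=(t_{vu})$. Then $t_{vv}=1$, $t_{vu}<1$ for $v\ne u$, and, since the root has two children,
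\begin{equation}\label{eq_root}
\min_{v\ne u}t_{vu}=0.
\end{equation}

The matrix $\bSigma_\Upsilon$ is a standard encoding of the tree \citep[see, e.g.,][Chapter~7]{semple2003}: it determines $\Upsilon$, and $\Upsilon_n\to\Upsilon_0$ if and only if $\bSigma_{\Upsilon_n}\to\bSigma_{\Upsilon_0}$. Indeed, a non-empty set $C$ of leaves is a clade exactly when $t_{vu}>t_{vw}$ for all $v,u\in C$ and $w\notin C$. These strict inequalities survive small perturbations, and all binary trees on $V$ leaves have the same number of clades, so nearby matrices give the same topology. Within a topology, the branch lengths are differences of the $t_{vu}$, and the $t_{vu}$ are sums of branch lengths.

\subsection{Model formulation}\label{sec_model}

Fix a dimension $K\ge1$, and let $\Theta$ be the set of pairs $\eta=(\sigma^2,\Upsilon)$ with $\sigma^2>0$. Given $\eta$, the features $\bz_v=(z_{1v},\dots,z_{Kv})^\intercal$ and the symmetric adjacency matrix $\bY=(y_{vu})$ are generated as
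\begin{align}
(z_{k1},\dots,z_{kV})^\intercal&\overset{\text{ind}}{\sim}\mathrm N_V(\mu_k\mathbf 1_V,\sigma^2\bSigma_\Upsilon), && k=1,\dots,K,\label{eq_feat}\\
(y_{vu}\mid a,\bz_1,\dots,\bz_V)&\overset{\text{ind}}{\sim}\textsc{bern}\big(\expit(a-\|\bz_v-\bz_u\|)\big), && 1\le u<v\le V,\label{eq_edge}
\end{align}
where $\expit(x)=e^x/(1+e^x)$. The centers $\mu_k$ cancel in \eqref{eq_edge}, so we set them to zero. The intercept $a$ is independent of the features and has a fixed law $\nu$ on $\R$. The proofs in \citet{pavone2025} use $\nu=\mathrm N(0,\sigma_a^2)$, while a point mass corresponds to a known intercept.

Let $\Prob_\eta$ be the law of $\bY$, with $a$ and the features integrated out. It is a probability vector indexed by the finitely many adjacency matrices $\by$. Each entry $\Prob_\eta(\by)$ is positive and continuous in $\eta$, being the mean of a positive, bounded and continuous function of the Gaussian features \eqref{eq_feat}. For a prior $\Pi$ on $\Theta$ and i.i.d.\ networks $\bY_1,\dots,\bY_M$, the posterior is
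\begin{equation}\label{eq_post}
\Pi(d\eta\mid\bY_1,\dots,\bY_M)\propto\prod_{m=1}^M\Prob_\eta(\bY_m)\,\Pi(d\eta).
\end{equation}
The \textsc{phylnet} prior takes $\sigma^2$ inverse-Gamma and, independently, $\Upsilon$ from a Yule process with inverse-Gamma birth rate. It charges every topology and gives a positive density to the depths of the non-root internal nodes. Hence its support is the whole of $\Theta$.

\subsection{Identifiability of the tree $\Upsilon$}\label{sec_ident}

Throughout, $\bxi\sim\mathrm N_K(\mathbf 0,\bI_K)$ is independent of $a$. Define the marginal edge probabilities $p_{vu}=\Prob_\eta(y_{vu}=1)$ and the function
\[
g(w)=\E\big[\expit(a-\sqrt{2w}\,\|\bxi\|)\big],\qquad w>0,
\]
which does not depend on $\eta$. Theorem~\ref{thm_ident} expresses $\eta$ through these quantities.

\begin{Theorem}\label{thm_ident}
For any $V\ge2$, $K\ge1$ and $\nu$, the function $g$ has a continuous inverse on its range, and every $\eta\in\Theta$ satisfies
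\begin{equation}\label{eq_inv}
\sigma^2=\max_{v\ne u}g^{-1}(p_{vu}),\qquad t_{vu}=1-\frac{g^{-1}(p_{vu})}{\sigma^2}\quad(v\ne u).
\end{equation}
In particular, $\Prob_\eta=\Prob_{\widetilde\eta}$ implies $\eta=\widetilde\eta$ and, for $\eta_0,\eta_1,\ldots\in\Theta$,
\begin{equation}\label{eq_cont}
\Prob_{\eta_n}\to\Prob_{\eta_0}\quad\Longrightarrow\quad\eta_n\to\eta_0.
\end{equation}
\end{Theorem}

\subsection{Posterior consistency for the tree $\Upsilon$}\label{sec_cons}

By \eqref{eq_cont}, parameters outside a neighborhood of $\eta_0$ have laws bounded away from $\Prob_{\eta_0}$. Theorem~\ref{thm_cons} shows that this gap, measured in squared Hellinger distance, bounds the rate at which the posterior discards them.

\begin{Theorem}\label{thm_cons}
Fix $V\ge2$, $K\ge1$ and $\nu$. Let $\eta_0$ belong to the support of a prior $\Pi$ on $\Theta$, and let $\bY_1,\bY_2,\ldots$ be i.i.d.\ from $\Prob_{\eta_0}$. Then, almost surely, for every open neighborhood $B\ne\Theta$ of $\eta_0$,
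\begin{equation}\label{eq_rate}
\limsup_{M\to\infty}\frac1M\log\Pi(B^c\mid\bY_1,\dots,\bY_M)\le-\inf_{\eta\notin B}\sum_{\by}\Big(\sqrt{\Prob_\eta(\by)}-\sqrt{\Prob_{\eta_0}(\by)}\Big)^2<0.
\end{equation}
In particular, the posterior probability of every neighborhood of $\eta_0$ tends to $1$ almost surely. Under the \textup{\textsc{phylnet}} prior this holds for every $\eta_0\in\Theta$.
\end{Theorem}

\begin{Remark}
Theorem~7 of \citet{pavone2025} asserts this convergence, for each topology $\mathcal T_0$, on a set $H_0$ of pairs $(\sigma_0^2,\bm\lambda_0)$ having conditional prior probability one. Theorem~\ref{thm_cons} proves it with $H_0$ equal to the set of all admissible pairs.
\end{Remark}

\subsection{Extension to a shared unknown intercept}\label{sec_ext}

The model that \citet{pavone2025} fit to data has one unknown intercept for all the networks. In that model the networks are i.i.d.\ only given $(a,\eta)$, and Theorem~\ref{thm_ident} does not exclude that a change in $a$ is offset by a change in $\eta$. One more statistic, the probability of a path on three nodes, excludes it. Write $\Prob_{a,\eta}$ for the law of $\bY$ under \eqref{eq_feat}--\eqref{eq_edge} with $a$ fixed.

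\begin{Theorem}\label{thm_shared}
Let $V\ge3$ and $K\ge1$. Then $(a,\eta)\mapsto\Prob_{a,\eta}$ is injective on $\R\times\Theta$, with a continuous inverse on its range. Moreover, Theorem~\ref{thm_cons} holds with $(a,\eta)$ in place of $\eta$ and $\R\times\Theta$ in place of $\Theta$. In particular, under the \textup{\textsc{phylnet}} prior and an independent Gaussian prior for $a$, the posterior is consistent at every $(a_0,\eta_0)\in\R\times\Theta$.
\end{Theorem}

\begin{Remark}
The condition $V\ge3$ is necessary in Theorem~\ref{thm_shared}. For $V=2$ there is a single edge, and for each $\sigma^2$ its probability ranges over $(0,1)$ as $a$ varies. Different rates then produce the same law of the data, and the posterior cannot concentrate at both.
\end{Remark}

\section{Conclusions}\label{sec_concl}

Identifiability and posterior consistency for the marginal \textsc{phylnet} model follow from formula \eqref{eq_inv} and the convergence of finitely many empirical frequencies. The proofs of Theorems~\ref{thm_ident} and~\ref{thm_cons} use the logistic function only as a continuous and strictly increasing map into $(0,1)$, so they also cover the probit link. All our results keep $V$ and $K$ fixed and assume a correctly specified model with a binary true tree. Multifurcating trees and a growing number of nodes are natural directions for further work.

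\bigskip
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm_ident}]
The integrand defining $g$ is bounded, continuous in $w$, and strictly decreasing in $w$ when $\bxi\ne\mathbf 0$. Hence $g$ is continuous and strictly decreasing on $(0,\infty)$, and has a continuous inverse. By \eqref{eq_feat}, $\bz_v-\bz_u\sim\mathrm N_K(\mathbf 0,2\sigma^2(1-t_{vu})\bI_K)$, so
\[
g^{-1}(p_{vu})=\sigma^2(1-t_{vu}).
\]
By \eqref{eq_root}, the maximum of the right-hand side is $\sigma^2$, which proves \eqref{eq_inv}. This formula gives $(\sigma^2,\bSigma_\Upsilon)$, and thus $\eta$, as a continuous function of $\Prob_\eta$.
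\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cons}]
Write $\Prob_0=\Prob_{\eta_0}$ and
\[
h(\eta)=\sum_\by\Big(\sqrt{\Prob_\eta(\by)}-\sqrt{\Prob_0(\by)}\Big)^2=2-2\sum_\by\sqrt{\Prob_\eta(\by)\Prob_0(\by)}.
\]
By \eqref{eq_cont}, $c=\inf_{\eta\notin B}h(\eta)$ is positive. Let $F_M(\by)$ be the proportion of $\bY_1,\dots,\bY_M$ equal to $\by$. By the strong law of large numbers, almost surely,
\[
e_M=2\sum_\by\frac{|F_M(\by)-\Prob_0(\by)|}{\sqrt{\Prob_0(\by)}}\to0.
\]
Let $L_M(\eta)=\prod_{m=1}^M\Prob_\eta(\bY_m)/\Prob_0(\bY_m)$. The inequality $\log x\le2\sqrt x-2$, familiar from the comparison of Kullback--Leibler and Hellinger distances, gives for all $\eta$
\[
\frac1M\log L_M(\eta)=\sum_\by F_M(\by)\log\frac{\Prob_\eta(\by)}{\Prob_0(\by)}
\le2\sum_\by F_M(\by)\sqrt{\frac{\Prob_\eta(\by)}{\Prob_0(\by)}}-2\le e_M-h(\eta).
\]
For $\delta>0$, the set $U=\{\eta:\Prob_\eta(\by)>e^{-\delta}\Prob_0(\by)\text{ for all }\by\}$ is open and contains $\eta_0$, so $\Pi(U)>0$. On $U$ we have $L_M\ge e^{-M\delta}$. Therefore, by \eqref{eq_post},
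\[
\Pi(B^c\mid\bY_1,\dots,\bY_M)\le\frac{\int_{B^c}L_M\,d\Pi}{\int_UL_M\,d\Pi}\le\frac{e^{-M(c-e_M-\delta)}}{\Pi(U)}.
\]
Letting $M\to\infty$ and then $\delta\to0$ proves \eqref{eq_rate} on the event $\{e_M\to0\}$, which does not depend on $B$.
\end{proof}

\section{Proof of the Extension}

This section is used only for Theorem~\ref{thm_shared}, and $a$ now denotes a real number. For $s>0$ let
\[
f_{a,s}(\bx)=\expit(a-s\|\bx\|),\qquad G(a,s)=\E f_{a,s}(\bxi).
\]
The function $G$ is continuous, strictly increasing in $a$, and strictly decreasing in $s$ from $\expit(a)$ to $0$. Thus, for $0<p<\expit(a)$, the equation $G(a,s)=p$ has a unique solution $s=S(a,p)$, which increases strictly in $a$ and decreases strictly in $p$. The function $S$ is continuous, because the inequalities $G(a,s-\varepsilon)>p>G(a,s+\varepsilon)$ persist under small changes of $(a,p)$.

For $0<\rho<1$, let $\bX,\bX'$ be jointly Gaussian, each with law $\mathrm N_K(\mathbf 0,\bI_K)$, and with cross-covariance $\rho\bI_K$. For bounded measurable functions on $\R^K$ set
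\[
Q_\rho f(\bx)=\E f\big(\rho\bx+\sqrt{1-\rho^2}\,\bxi\big),\qquad
J_\rho(f_1,f_2)=\E[f_1(\bX)f_2(\bX')]=\E[f_1(\bX)\,Q_\rho f_2(\bX)].
\]
The form $J_\rho$ is bilinear and symmetric. The next lemma combines a single-crossing argument, as in the theory of total positivity \citep{karlin1968}, with differentiation in the correlation, as in \citet{plackett1954} and \citet{pitt1977}.

\begin{lems}\label{lem_path}
For $0<q<p<\expit(a)$, let $r=S(a,p)$, $s=S(a,q)$ and
\[
\Psi(a,p,q)=J_{r/(2s)}(f_{a,r},f_{a,s}).
\]
Then $\Psi$ is continuous, and strictly increasing in $a$.
\end{lems}

\begin{proof}[Proof of Lemma~\ref{lem_path}]
Continuity follows from that of $S$ by dominated convergence. Fix $p,q$ and $a<\widetilde a$. Write $f_1=f_{a,r}$, $f_2=f_{a,s}$ and $\rho=r/(2s)$, and mark the corresponding objects at $\widetilde a$ with a tilde. We have $r<s$, $r<\widetilde r$ and $s<\widetilde s$.

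\emph{Step 1: single crossing.} Each difference $\Delta_i=\widetilde f_i-f_i$ satisfies $\E\Delta_i(\bxi)=0$. Moreover, $\Delta_i(\bx)$ has the sign of $R_i-\|\bx\|$, where $R_1=(\widetilde a-a)/(\widetilde r-r)$ and $R_2=(\widetilde a-a)/(\widetilde s-s)$. Hence, for every bounded and strictly decreasing $\varphi$ on $[0,\infty)$,
\begin{equation}\label{eq_cross}
\E\big[\Delta_i(\bxi)\varphi(\|\bxi\|)\big]=\E\big[\Delta_i(\bxi)\{\varphi(\|\bxi\|)-\varphi(R_i)\}\big]>0.
\end{equation}

\emph{Step 2: the correlation increases.} Since $r<s$, the ratio of the density of $(r/s)\bxi$ to that of $\bxi$ is a bounded and strictly decreasing function of the norm. By \eqref{eq_cross} and $G(a,r)=p=G(\widetilde a,\widetilde r)$,
\[
0<\E\Delta_2\big((r/s)\bxi\big)=G(\widetilde a,\widetilde s\,r/s)-G(\widetilde a,\widetilde r).
\]
Thus $\widetilde s\,r/s<\widetilde r$, that is, $\rho<\widetilde\rho$.

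\emph{Step 3: changing the functions.} If $f$ is a bounded and strictly decreasing function of the norm, then so is $Q_\tau f$ for $0<\tau<1$. To see this, rotate $\bx$ onto the first axis and condition on $\xi_2,\dots,\xi_K$. The claim reduces to the fact that, for each $l>0$, $\Prob(|m+\xi_1|\le l)$ decreases strictly in $m\ge0$. This holds because its derivative is $\phi(l+m)-\phi(l-m)<0$ for $m>0$, where $\phi$ is the standard normal density. So \eqref{eq_cross} gives
\[
J_\rho(\widetilde f_1,\widetilde f_2)-J_\rho(f_1,f_2)=J_\rho(\Delta_1,\widetilde f_2)+J_\rho(\Delta_2,f_1)>0.
\]

\emph{Step 4: changing the correlation.} By direct differentiation, the density $\phi_\tau(\bx,\bx')$ of $(\bX,\bX')$ at correlation $\tau$ satisfies Plackett's identity $\partial_\tau\phi_\tau=\sum_{k=1}^K\partial_{x_k}\partial_{x_k'}\phi_\tau$. The functions $\widetilde f_i$ are bounded and Lipschitz, so we may integrate by parts once in each variable. Using also $\nabla Q_\tau\widetilde f_2=\tau Q_\tau\nabla\widetilde f_2$, we obtain
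\[
\frac{d}{d\tau}J_\tau(\widetilde f_1,\widetilde f_2)
=\E\big\langle\nabla\widetilde f_1(\bX),\nabla\widetilde f_2(\bX')\big\rangle
=\frac1\tau\,\E\big\langle\nabla\widetilde f_1(\bX),\nabla Q_\tau\widetilde f_2(\bX)\big\rangle\ge0,
\]
because, by Step~3, both gradients in the last term are non-positive multiples of $\bX$. Combining Steps~2--4,
\[
\Psi(\widetilde a,p,q)=J_{\widetilde\rho}(\widetilde f_1,\widetilde f_2)\ge J_\rho(\widetilde f_1,\widetilde f_2)>J_\rho(f_1,f_2)=\Psi(a,p,q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_shared}]
As in the proof of Theorem~\ref{thm_ident}, the edge probabilities under $\Prob_{a,\eta}$ satisfy
\begin{equation}\label{eq_S}
S(a,p_{vu})^2=2\sigma^2(1-t_{vu}).
\end{equation}
Suppose that $p_{12}>p_{13}$. Then $t_{12}>t_{13}$, which in a tree forces $t_{23}=t_{13}$. Put $r=S(a,p_{12})$ and $s=S(a,p_{13})$. The vectors $(\bz_1-\bz_2)/r$ and $(\bz_1-\bz_3)/s$ are standard and jointly Gaussian, with cross-covariance
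\[
\frac{\sigma^2(1-t_{12}-t_{13}+t_{23})}{rs}\,\bI_K=\frac{r}{2s}\,\bI_K.
\]
Since the edges are independent given the features,
\begin{equation}\label{eq_path}
\Prob_{a,\eta}(y_{12}=y_{13}=1)=\Psi(a,p_{12},p_{13}).
\end{equation}

Now let $\Prob_{a_n,\eta_n}\to\Prob_{a_0,\eta_0}$, and write $p^{(n)}_{vu}$ for the edge probabilities. As $\Upsilon_0$ is binary, we can label three leaves so that $p^{(0)}_{12}>p^{(0)}_{13}$. Then \eqref{eq_path} applies for $n=0$ and for all large $n$. For small $\varepsilon>0$, Lemma~\ref{lem_path} shows that
\[
\Psi\big(a_0-\varepsilon,p^{(n)}_{12},p^{(n)}_{13}\big)<\Prob_{a_n,\eta_n}(y_{12}=y_{13}=1)<\Psi\big(a_0+\varepsilon,p^{(n)}_{12},p^{(n)}_{13}\big)
\]
holds for $n=0$, and hence, by continuity, for all large $n$. By \eqref{eq_path} and the monotonicity of $\Psi$, this means $|a_n-a_0|<\varepsilon$. Thus $a_n\to a_0$, and each of the quantities \eqref{eq_S} converges to its value at $(a_0,\eta_0)$. Their maximum is $2\sigma_n^2$, so $\sigma_n^2\to\sigma_0^2$, and then $\Upsilon_n\to\Upsilon_0$. Constant sequences give injectivity, and general sequences give continuity of the inverse.

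Finally, the proof of Theorem~\ref{thm_cons} uses only the positivity of the probabilities, their continuity in the parameter, and \eqref{eq_cont}. All three properties hold for $\Prob_{a,\eta}$, so that proof applies unchanged.
\end{proof}

\end{document}
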